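# Feedback Invariants of Coupled Reaction-Advection-Diffusion Systems with Distinct Diffusivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping for coupled parabolic equations with distinct diffusivities leaves a trace term in the target system. We ask how much of this term survives when every bounded invertible transformation, Volterra or not, is allowed. All plants considered have smooth coefficients, strictly ordered diffusivities, and Dirichlet actuation of every state at one end. For two equations satisfying a generic finite-type condition, we find a complete set of feedback invariants: two lengths, two integers and finitely many real numbers. Such a plant is equivalent to a damped copy of itself exactly when the advection coupling from the fast state to the slow one is nonzero at the uncontrolled end. For any number of equations with constant coefficients, no advection and an irreducible dispersion polynomial, we show that the classical scalar kernel and a rescaling of the states already reach every equivalent plant of that form. In particular, the usual target of Fredholm backstepping is unattainable for these plants, although they are rapidly stabilizable.

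## I. Introduction

Vazquez and Krstic [1] stabilized coupled reaction-advection-diffusion systems with spatially-varying coefficients at an arbitrary rate, extending the constant-coefficient design of [2]. Their target system contains a triangular trace term $G(x)w_x(0,t)$, without which the kernel equations are overdetermined (see also [3]). The term does not harm stability, and it looks like a side effect of using a Volterra transformation. Simpler systems show nothing similar. A single equation can be mapped into the heat equation [4]. A controllable finite-dimensional system is determined up to feedback by a list of integers [5], and is equivalent to all of its damped copies.

In this paper we show that the trace term belongs to the plant, and we compute what it contains. For two equations of finite type, a convolution equation built from it yields a finite and complete list of feedback invariants. One of them is moved by damping, and it is absent exactly when one advection coefficient is nonzero at $x=0$. For generic constant-coefficient plants without advection, the whole reaction matrix is an invariant, up to two evident operations. We know of no earlier classification for either class.

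The closest results come from Fredholm backstepping, which seeks to map a plant into its damped copy while preserving the control operator. This has been achieved with one input [6], with two inputs by splitting the state space [7], and after a preliminary feedback that reduces the problem to one input [8]. Boulard and Hayat [9] observe that this target is unreachable for parabolic systems with bounded control operators, and they damp finitely many modes instead. Our obstruction is different: it occurs under full boundary actuation and is caused by the coupling. For hyperbolic systems, the trace term appears in [10], is handled by a Fredholm transformation in [11], and equivalences are used to study control times (see [12]).

Several of our tools are borrowed. Comparing systems through holomorphic families of eigenvectors goes back to [13], [14], and the spaces of entire functions we use are of de Branges type [15]. The link between triangular matrix functions and convolution equations on an interval is classical [16]. Spaces of Laurent series that are stable under multiplication by $s^2$ are familiar from [17].

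Section II states the results. Section III constructs the target system and translates equivalence into a condition on entire matrices. Sections IV and V prove the theorems, and Section VI lists what remains open.

## II. Coupled systems and feedback equivalence

For $x\in[0,1]$ and $u\in\mathbb R^n$, $n\ge2$, consider the plant
$$
u_t=\mathcal Au:=(\Sigma u_x)_x+\Phi u_x+\Lambda u,\qquad u(0,t)=0,\quad u(1,t)=U(t).\tag{1}
$$
Throughout, $\Sigma=\operatorname{diag}(\epsilon_i)$, $\Phi=(\phi_{ij})$ and $\Lambda=(\lambda_{ij})$ are real $C^\infty$ functions of $x$, with $\epsilon_1>\dots>\epsilon_n>0$. Set $\sigma=\sqrt\Sigma=\operatorname{diag}(\sigma_i)$ and
$$
y_i(x)=\int_0^x\frac{d\xi}{\sigma_i(\xi)},\qquad \tau_i=y_i(1).
$$
We call $\tau_1<\dots<\tau_n$ the diffusion lengths. A tilde marks quantities attached to a second plant with the same $n$.

Let $\mathcal D=\{u\in H^2:u(0)=0\}$. Two plants are *feedback equivalent* if there is a real, bounded, invertible operator $T$ on $L^2$ such that
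$$
T\mathcal D=\mathcal D,\qquad T\mathcal A=\tilde{\mathcal A}T\ \text{ on }\mathcal D.\tag{2}
$$
Thus $T$ maps controlled trajectories onto controlled trajectories, and the new input is $\tilde U=(Tu)(1)$. The *shift* of a plant by $c\in\mathbb R$ is obtained by replacing $\Lambda$ with $\Lambda-cI$.

This notion covers Fredholm backstepping. Write (1) as $\dot u=A_0u+BU$ in the extrapolation space of the Dirichlet operator $A_0$. Then $A_0u+BU\in L^2$ exactly when $u\in\mathcal D$ and $u(1)=U$, and in that case it equals $\mathcal Au$. The method looks for a bounded gain $\mathcal K$ and an operator $T$, invertible on both spaces, such that
$$
T(A_0+B\mathcal K)=(A_0-c)T,\qquad TB=B.\tag{3}
$$
These equations give $T(A_0u+BU)=(A_0-c)Tu+B(U-\mathcal Ku)$. Hence such a $T$ is an equivalence between the plant and its shift.

For $z\in\mathbb C$ and $v\in\mathbb C^n$, let $\varphi(z)v$ denote the solution of
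$$
\mathcal Au=zu,\qquad u(0)=0,\qquad \sigma(0)u'(0)=v.
$$

### A. Two equations

Let $n=2$, $\bar\tau=(\tau_1+\tau_2)/2$ and $\ell=(\tau_2-\tau_1)/2$. We use the following variant of the target system of [1].

**Proposition 1.** *A Volterra transformation followed by a rescaling, bounded and invertible on $L^2$, maps (1) into*
$$
\begin{aligned}
w_{1,t}&=w_{1,yy},&&0<y<\tau_1,\\
w_{2,t}&=w_{2,yy}-g(y)\,w_{1,y}(0,t),&&0<y<\tau_2,
\end{aligned}\tag{4}
$$
*with $w(0,t)=0$, $w_y(0,t)=\sigma(0)u_x(0,t)$, and the function $g\in C^\infty[0,\tau_2]$ constructed in Section III-A. With coefficients evaluated at $x=0$,*
$$
g(0)=-\frac{\sigma_1\phi_{21}}{\epsilon_1-\epsilon_2}.
$$
*Adding $\nu x$ to $\lambda_{21}$ adds $-2\nu\sigma_1\epsilon_1\epsilon_2/(\epsilon_1-\epsilon_2)^2$ to $g''(0)$. If $\Sigma$ is constant and $\Phi=0$, then $g''(0)$ equals this expression with $\nu=\lambda_{21}'(0)$.*

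The *type* of the plant is the least odd integer $k$ with $g^{(k-1)}(0)\ne0$. It is infinite if there is no such integer. Thus $k=1$ exactly when $\phi_{21}(0)\neq0$. Finite type is generic: for any plant, adding $\nu x$ to $\lambda_{21}$ gives $k\le3$ for all but at most one $\nu$.

Let $\mathcal V$ be the set of entire functions $v:\mathbb C\to\mathbb C^2$ such that, for some $C$ and $m$,
$$
\|\varphi(s^2)v(s^2)\|_{L^2}\le C(1+|s|)^me^{\bar\tau|\operatorname{Re}s|},\qquad s\in\mathbb C.\tag{5}
$$
Below, a *series* is a formal Laurent series in decreasing powers of $s$, and $\check p(s)=p(-s)$.

**Proposition 2.** *Let the type $k$ be finite. For each $v\in\mathcal V$, the function $e^{-\ell s}v_1(s^2)$ has an asymptotic series $p$ as $s\to+\infty$. The series so obtained are exactly the combinations $\pi_1(s^2)p_1+\pi_2(s^2)p_2$ with polynomial $\pi_1,\pi_2$. Here $p_1,p_2$ are real monic series of degrees $d_1<d_2$, with $d_1+d_2=k$. They are unique if $p_2/p_1$ is required to contain no even nonnegative power of $s$.*

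With this normalization, put $d=d_2-d_1$ and define
$$
\begin{aligned}
a(s)&=\text{the terms of degree}>-k\text{ in }\tfrac12\log\big((-1)^{d_1}p_1/\check p_1\big),\\
b(s)&=\text{the terms of degree}>d-k\text{ in }p_2/p_1.
\end{aligned}
$$
For $k=1$ we have $a=0$ and $b=s^d$. For $k\ge3$, the pair $(a,b)$ is described by at most $(3k-5)/2$ real numbers.

**Theorem 1.** *Let $n=2$, and let a plant have finite type. A second plant is feedback equivalent to it if and only if it has finite type and the same*
$$
(\tau_1,\ \tau_2,\ k,\ d,\ a,\ b).
$$
*In that case $T$ can be chosen so that*
$$
\tilde U=R_0U+r_1u_2(x_1)+r_2u_2(x_2)+\int_0^1 r(\xi)u(\xi)\,d\xi,\tag{6}
$$
*with $R_0$ invertible, $r_1,r_2\in\mathbb R^2$, $x_1,x_2\in[0,1)$, and a matrix gain $r\in L^2$.*

An uncoupled plant has infinite type. Therefore no equivalence removes the trace term from a plant of finite type.

**Theorem 2.** *Let $n=2$, and let a plant have finite type. If $\phi_{21}(0)\ne0$, it is feedback equivalent to all of its shifts. If $\phi_{21}(0)=0$, its shifts are pairwise inequivalent, and (3) has no solution for any $c\ne0$.*

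### B. Any number of equations with constant coefficients

For constant $\Sigma,\Lambda$ and $\Phi=0$, define the dispersion polynomial
$$
\Delta(z,\mu)=\det(\mu\Sigma+\Lambda-zI).
$$
For $n=2$ it is irreducible over $\mathbb C$ exactly when $\lambda_{12}\lambda_{21}\ne0$. For any $n$ it is irreducible for generic $\Lambda$. Indeed, the projective curve $\Delta=0$ is smooth when $\Lambda$ is a cyclic permutation matrix, and smoothness is a Zariski-open condition.

**Theorem 3.** *Consider two plants with constant coefficients and no advection, and assume that $\Delta$ is irreducible for the first. They are feedback equivalent if and only if*
$$
\tilde\Sigma=\Sigma,\qquad \tilde\Lambda=S(\Lambda-\gamma\Sigma)S^{-1}\tag{7}
$$
*for some $\gamma\in\mathbb R$ and some real invertible diagonal matrix $S$. In particular, the first plant is not equivalent to its shift by any $c\neq0$, and (3) has no solution for such $c$.*

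The change $\Lambda\mapsto\Lambda-\gamma\Sigma$ is the one achieved in [2] with a kernel that is a scalar multiple of the identity. Theorem 3 shows that this apparently restrictive choice loses nothing beyond a rescaling. It applies, for instance, to the self-adjoint plant
$$
u_{1,t}=2u_{1,xx}+u_2,\qquad u_{2,t}=u_{2,xx}+u_1.
$$

## III. Backstepping transformation and eigenfunction estimates

### A. Kernel equations and target system (proof of Proposition 1)

Following [1], let $F$ solve $\sigma F+F\sigma=\sigma\sigma'+\Phi$, and let $F_d$ be its diagonal part. Define
$$
\mathcal P=\sigma\partial_x+F,\qquad \mathcal P_d=\sigma\partial_x+F_d,\qquad V=\Lambda-\sigma F'-F^2,
$$
so that $\mathcal A=\mathcal P^2+V$. Extend the coefficients smoothly to $[0,\infty)$, constant for large $x$ and with $\epsilon_1>\epsilon_2>0$. On $0\le\xi\le x$ consider
$$
\begin{aligned}
\sigma(x)K_x+(K\sigma(\xi))_\xi+F_d(x)K-KF(\xi)&=L,\\
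\sigma(x)L_x-(L\sigma(\xi))_\xi+F_d(x)L+LF(\xi)&=KV(\xi).
\end{aligned}\tag{8}
$$
The boundary conditions are $K_{ij}(x,0)=0$ for $i\le j$ and, on $\xi=x$,
$$
K\sigma-\sigma K=F-F_d,\qquad \sigma L+L\sigma=-V.\tag{9}
$$
The extension of the coefficients takes the place of the artificial boundary condition in [1].

The two rows of (8) are independent. Fix $\theta$ with $\sup\sigma_2/\sigma_1<\theta<1$, and in row $i$ use the weight $t_i=y_i(x)-\theta y_i(\xi)$, in the manner of [10]. Its sublevel sets are compact. The characteristics of $K_{ij}$ and $L_{ij}$ have directions $(\sigma_i(x),\pm\sigma_j(\xi))$. Along them $t_i$ changes at the rate $1\mp\theta\sigma_j(\xi)/\sigma_i(\xi)$, which is bounded away from zero. Followed toward decreasing $t_i$, each characteristic ends on a line carrying its data.

Integration along characteristics therefore gives an integral equation whose operator $\mathcal I$ has norm $O(1/\omega)$ for the norm $\sup e^{-\omega t_i}|\cdot|$. For large $\omega$ we obtain a unique locally bounded solution. It is continuous except across the characteristic of $K_{12}$ through the origin.

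In the second row, each unknown has a single data line, which is transversal to its characteristics. If $|\cdot|_j$ is the weighted norm of the derivatives of order $j$, differentiation gives
$$
|\mathcal IX|_j\le C\omega^{-1}|X|_j+C\sum_{i<j}|X|_i .
$$
So $\mathcal I$ is a contraction in a suitably weighted $C^m$ norm for every $m$, and this row is smooth.

Set $\mathcal Tu=u-\int_0^xKu\,d\xi$ and $\mathcal Lu=\int_0^xLu\,d\xi$. Integrating by parts along characteristics against a test function, and using (8)–(9), we get for $u\in H^1$
$$
\begin{aligned}
\mathcal T\mathcal Pu-\mathcal P_d\mathcal Tu&=\mathcal Lu+K(x,0)\sigma(0)u(0),\\
\mathcal L\mathcal Pu+\mathcal P_d\mathcal Lu&=-\mathcal TVu-L(x,0)\sigma(0)u(0).
\end{aligned}
$$
For $u\in\mathcal D$, apply the first identity to $u$ and to $\mathcal Pu$, and the second to $u$. The result is
$$
\mathcal T\mathcal Au=\mathcal P_d^2\mathcal Tu+K(x,0)\Sigma(0)u'(0).
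$$
Let $\kappa_i(x)=\exp\int_0^xF_{ii}/\sigma_i$ and $w_i(y_i(x))=\kappa_i(x)(\mathcal Tu)_i(x)$. This turns $\mathcal P_d$ into $\partial_y$ and gives (4), with
$$
g(y_2(x))=-\kappa_2(x)K_{21}(x,0)\sigma_1(0).
$$
The map $u\mapsto w$ is invertible because $\mathcal T$ is a Volterra transformation with a bounded kernel.

The region $y_2(x)-y_1(\xi)\le2\ell$ lies in $x\le1$ and contains all second-row characteristics traced back from its points. Hence $g$ on $[0,2\ell]$ does not depend on the extension.

The value of $g(0)$ follows from (9). If $\nu x$ is added to $\lambda_{21}$, then (8)–(9) show that the second rows of $L$ and $K$ change by $O(x)$ and $O(x^2)$, respectively. Freeze $\sigma$ at $0$. The linear part of the change in $L_{21}$ is
$$
-\nu(\sigma_1x+\sigma_2\xi)/(\sigma_1+\sigma_2)^2 .
$$
The quadratic part of the change in $K_{21}$ vanishes on $\xi=x$, and $\sigma_2\partial_x+\sigma_1\partial_\xi$ maps it to this linear function. On $\xi=0$ it therefore equals $\nu\epsilon_1x^2/(\epsilon_1-\epsilon_2)^2$, which gives the stated change in $g''(0)$. When $\Sigma$ is constant and $\Phi=0$, we have $F=0$ and $K(0,0)=0$, so the same computation applies to $K_{21}$ itself. ∎

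### B. Equivalences as matrix multipliers

Let $\Pi=\{\operatorname{Re}s\ge0,\ |s|\ge R\}$, where $R$ is increased as needed. We write $\asymp$ for two-sided bounds with uniform constants. Put $D(s)=\operatorname{diag}(e^{\tau_is})$. We call $E=DN$ a *symbol* of the plant if $N$ is holomorphic on $\Pi$, tends to $I$ at infinity, and
$$
\|\varphi(s^2)v\|_{L^2}\asymp\frac{|E(s)v|}{|s|\sqrt{1+\operatorname{Re}s}},\qquad s\in\Pi,\ v\in\mathbb C^n.\tag{10}
$$

For $n=2$, extend $g$ to a smooth compactly supported function on $[0,\infty)$, and let $\hat g$ be its Laplace transform. Set
$$
N=\begin{pmatrix}1&0\\ \hat g&1\end{pmatrix},\qquad E=DN.
$$
Let $\mathcal H$ be the space of entire row vectors $\Xi(z)$ such that $s\,\Xi(s^2)E(s)^{-1}$ is bounded on $\Pi$ and square integrable on its two boundary rays.

**Lemma 1.** *For $n=2$, this $E$ is a symbol. Moreover, $J\mapsto J\varphi(\cdot)$ is a bijection from the bounded functionals on $L^2$ onto $\mathcal H$.*

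*Proof.* By Proposition 1 we may work with (4). Its eigenfunctions are given by $sw_1=v_1\sinh sy$ and
$$
sw_2=(v_2+\hat gv_1)\sinh sy+\frac{v_1}2\int_0^\infty\big(e^{-s(y+\eta)}-e^{-s|y-\eta|}\big)g(\eta)\,d\eta .\tag{11}
$$
The last integral is $O(1/s)$ on $\Pi$, uniformly in $y$. Also,
$$
\|\sinh s\,\cdot\|_{L^2(0,\tau)}\asymp e^{\tau\operatorname{Re}s}/\sqrt{1+\operatorname{Re}s}\quad\text{on }\Pi.
$$
This proves (10).

Let $Jw=\sum_i\int f_iw_i$ and $S_i=\int_0^{\tau_i}f_i\sinh sy\,dy$. Then $\Xi=J\varphi$ satisfies
$$
s\,\Xi E^{-1}=(S_1e^{-\tau_1s},S_2e^{-\tau_2s})+O(1/s),
$$
so $\Xi\in\mathcal H$. Conversely, let $\Xi\in\mathcal H$. The second entry of $s\,\Xi E^{-1}$ is $s\,\Xi_2e^{-\tau_2s}$. By the Paley–Wiener theorem, $s\,\Xi_2=S_2$ for a unique $f_2\in L^2$. After subtracting the contribution of $f_2$ we have $\Xi_2=0$, and the same argument determines a unique $f_1$. ∎

**Lemma 2.** *Let two plants with symbols $E,\tilde E$ be equivalent through $T$. Then $T\varphi(z)=\tilde\varphi(z)M(z)$ for an entire invertible matrix $M$, real on the real axis. The matrix*
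$$
H(s)=\tilde E(s)M(s^2)E(s)^{-1}
$$
*and its inverse are bounded on $\Pi$. Furthermore, $\tilde\tau_i=\tau_i$ for all $i$, and $H_{ij}\to0$ at infinity in $\Pi$ for $i>j$.*

*Proof.* The operator $T$ is an isomorphism of $\mathcal D$ that maps eigenspaces onto eigenspaces. This gives $M$, and (10) bounds $H$ and $H^{-1}$.

Since $M=\tilde N^{-1}\tilde D^{-1}HDN$ and $M(s^2)$ is even in $s$, we have $|M(s^2)|\le Ce^{C|\operatorname{Re}s|}$ on $\mathbb C$. Take real numbers $\omega_m$ with $|\omega_m|\to\infty$. A subsequence of $M((s+\mathrm i\omega_m)^2)$ converges locally uniformly to an entire matrix $M^\infty(s)$. Because $N,\tilde N\to I$,
$$
|M^\infty_{ij}(s)|\le Ce^{(\tau_j-\tilde\tau_i)|\operatorname{Re}s|}.
$$
If $\tilde\tau_i>\tau_j$, Liouville's theorem gives $M^\infty_{ij}=0$. Hence $H_{ij}\to0$ along both boundary rays of $\Pi$. The maximum principle, applied to $sH_{ij}/(s+\rho)$ with $\rho$ large, extends this limit to all of $\Pi$.

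If $\tilde\tau_m>\tau_m$ for some $m$, then all $H_{ij}$ with $i\ge m\ge j$ tend to zero. This forces $\det H\to0$, which is impossible. Exchanging the two plants gives $\tilde\tau_m=\tau_m$. ∎

**Lemma 3.** *Let $n=2$, and let two plants have the same diffusion lengths. Let $M$ be entire and real on the real axis, with constant nonzero determinant. If $H=\tilde EME^{-1}$ is bounded on $\Pi$, there is an equivalence $T$ with $T\varphi=\tilde\varphi M$. Also, the eigenfunctions of each plant span a dense subspace of $\mathcal D$.*

*Proof.* Since $\det H=\det M$, the inverse of $H$ is bounded too. So $\tilde\Xi\mapsto\tilde\Xi M$ is a bijection from $\tilde{\mathcal H}$ onto $\mathcal H$. By Lemma 1 it defines a bijection between the dual spaces, which is bounded by the closed graph theorem. Its transpose $T$ is real and invertible, and satisfies $T\varphi=\tilde\varphi M$. Thus $T\mathcal A=\tilde{\mathcal A}T$ on the span $Y$ of the eigenfunctions.

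The operator $\mathcal A:\mathcal D\to L^2$ is onto, and its kernel lies in $Y$. The space $\mathcal AY$ contains every eigenfunction with $z\ne0$, so it is dense by Lemma 1. By the open mapping theorem, $Y$ is dense in $\mathcal D$. Since both operators are closed, applying this to $T$ and $T^{-1}$ gives (2). ∎

## IV. Classification of two coupled equations (proofs of Theorems 1 and 2)

### A. A convolution equation (proof of Proposition 2)

Extend $g$ by zero to $y<0$, and let $g_o=g-\check g$ be its odd extension. For a compactly supported distribution $f$, write $\hat f(s)=\langle f,e^{-sy}\rangle$. By (10), $v\in\mathcal V$ exactly when
$$
e^{-\bar\tau s}Ev=\begin{pmatrix}e^{-\ell s}v_1\\ e^{\ell s}(v_2+\hat gv_1)\end{pmatrix}\tag{12}
$$
grows at most polynomially on $\Pi$.

By the Paley–Wiener–Schwartz theorem, this means that $v(s^2)=(\hat f,\hat f_2)$ for even compactly supported distributions such that $f$ is supported in $[-\ell,\ell]$ and $f_2+g*f$ is supported in $[\ell,\infty)$. Then $f_2=-g*f$ for $y<\ell$ and, by evenness, $f_2=-\check g*f$ for $y>-\ell$. These formulas are compatible exactly when
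$$
g_o*f=0\quad\text{in }(-\ell,\ell).\tag{13}
$$
So $\mathcal V$ corresponds to the even solutions of (13) supported in $[-\ell,\ell]$. For such a solution, $f_2+g*f=g_o*f$ on $y>-\ell$.

Since $\det E=e^{2\bar\tau s}$, the determinant of any two elements of $\mathcal V$ grows polynomially, and so it is a polynomial in $z$. If the type is infinite, then $g_o*f$ is smooth and the second entry of (12) decays faster than any power. Consequently,
$$
\text{for infinite type, }\ \det[v,v']\equiv0\ \text{ for all }v,v'\in\mathcal V.\tag{14}
$$

Now let $k$ be finite. Then, with $\delta_0$ the Dirac mass,
$$
g_o^{(k)}=2g^{(k-1)}(0)\,\delta_0+g^{(k)}(|y|).\tag{15}
$$
Hence $f_0\mapsto g_o*f_0$ is a Fredholm operator from the even functions in $L^2(-\ell,\ell)$ to the odd functions in $H^k(-\ell,\ell)$.

For a polynomial $\pi$, let $f_\pi$ be the distribution supported at $\pm\ell$ with $\hat f_\pi=e^{\ell s}\pi+e^{-\ell s}\check\pi$. The restriction of $g_o*f_\pi$ to $(-\ell,\ell)$ is odd and smooth up to the endpoints. So (13) has a solution $f=f_\pi+f_0$ for every $\pi$ in a subspace of finite codimension. This subspace contains polynomials of both even and odd degree. Convolution with $g^{(k)}(|y|)$ gains a derivative on $[-\ell,\ell]$, so (15) shows that $f_0\in C^\infty[-\ell,\ell]$.

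Put $\zeta=e^{-2\ell s}$. For finitely many series $X_j$, we write $X\sim\sum_j\zeta^jX_j$ if truncating the series leaves an error on $\Pi$ of arbitrarily high order in $1/s$. On the imaginary axis $\zeta$ runs through the unit circle. Hence the $X_j$ are unique, and $X$ is bounded exactly when every $X_j$ has degree at most $0$. Let $h$ be the asymptotic series of $\hat g(s)-\hat g(-s)$ on that axis. It is odd and has degree $-k$.

For the solutions just found, integration by parts gives
$$
e^{-\ell s}v_1\sim p+\zeta\check p,\qquad p=\pi+O(1/s).
$$
The distribution $f_2+g*f$ is a smooth function on $[\ell,\infty)$ plus a distribution supported at $\ell$. So the second entry of (12) is asymptotic to a single series $p^*$. Evenness of $v_2(s^2)$ gives $\zeta p^*-\check p^*=h(p+\zeta\check p)$, whence $p^*=h\check p$. Therefore
$$
e^{-\bar\tau s}Ev\sim\begin{pmatrix}p+\zeta\check p\\ h\check p\end{pmatrix}.\tag{16}
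$$

If $v$ and $v'$ both have expansions of the form (16), then
$$
\det[v,v']\sim h\,(p\check p'-p'\check p),
$$
where the prime is a label. When $\deg p$ and $\deg p'$ have opposite parities, the right side has degree exactly $\deg p+\deg p'-k$. This number is nonnegative, because the determinant is a polynomial. Choose such a pair $v^1,v^2$ with the least sum of degrees. We may take their series monic and, by taking real parts, real.

Suppose their determinant vanishes at some $z_0$. Then a nontrivial constant combination of $v^1,v^2$ vanishes at $z_0$, and its quotient by $z-z_0$ again satisfies (16). Replace by this quotient the vector of highest degree that occurs in the combination. The parities are unchanged and the sum of degrees drops by two, a contradiction.

Thus $\Psi=[v^1,v^2]$ has constant nonzero determinant, and $d_1+d_2=k$. By Cramer's rule, every $v\in\mathcal V$ is a polynomial combination of $v^1,v^2$, and so satisfies (16).

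Since the parities differ, leading terms cannot cancel in $\pi_1(s^2)p_1+\pi_2(s^2)p_2$. Hence $p_1$ is unique, and $p_2$ is unique up to adding $\pi(s^2)p_1$ of degree less than $d_2$. The normalization fixes $\pi$. ∎

### B. Proof of Theorem 1

Consider two plants of finite type with the same diffusion lengths and the same $k$. Let $M$ be an entire matrix with $M\mathcal V\subset\tilde{\mathcal V}$, and let $p_j^M$ be the series of $Mv^j$. Define series $\alpha,\beta$ by
$$
p_j^M=\alpha p_j+\beta\check p_j,\qquad j=1,2.\tag{17}
$$
The determinant $p_1\check p_2-p_2\check p_1$ of this system has degree exactly $d_1+d_2=k$. Insert (16) into
$$
H=(e^{-\bar\tau s}\tilde EM\Psi)(e^{-\bar\tau s}E\Psi)^{-1}.
$$
The inverted matrix has constant determinant, so the expansions can be multiplied. We obtain
$$
H\sim\begin{pmatrix}
\alpha+\zeta\check\beta&\big(\beta+\zeta(\check\alpha-\alpha)-\zeta^2\check\beta\big)/h\\[2pt]
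\tilde h\check\beta&(\check\alpha-\zeta\check\beta)\,\tilde h/h
\end{pmatrix}.\tag{18}
$$
It follows that $H$ is bounded if and only if
$$
\alpha=O(1),\qquad \alpha-\check\alpha=O(s^{-k}),\qquad \beta=O(s^{-k}).\tag{19}
$$

*Necessity.* Let $T$ be an equivalence, and take $M$ from Lemma 2. The diffusion lengths agree, so $M\mathcal V=\tilde{\mathcal V}$ by (5). By (14), the second plant has finite type. On the positive real axis, (10) and (16) give
$$
\|\varphi v\|_{L^2}\asymp s^{\deg p-3/2}e^{\bar\tau s}.
$$
So $M$ preserves degrees. Hence $d_1$ and $d_2$, and therefore $k$ and $d$, agree for the two plants.

By (17) and (19), the even series $q=(\alpha+\check\alpha)/2$ has degree zero and satisfies
$$
p_j^M=q\,p_j\,\big(1+O(s^{-k})\big),\qquad j=1,2.\tag{20}
$$
Up to the constant factor $q(\infty)$, the series $p_1^M$ and $p_2^M$ are $\tilde p_1$ and $\tilde p_2+\pi(s^2)\tilde p_1$ for some polynomial $\pi$. The factor $q$ cancels in both $p_1^M/\check p_1^M$ and $p_2^M/p_1^M$. Thus (20) gives $\tilde a=a$ and $\tilde b=b$.

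*Sufficiency.* Suppose the invariants agree, and take $M=\tilde\Psi\Psi^{-1}$, so that $p_j^M=\tilde p_j$. Since $\tilde a=a$, the odd part of $\log(\tilde p_1/p_1)$ is $O(s^{-k})$. Let $q$ be the exponential of its even part. Then (20) holds for $j=1$, and it holds for $j=2$ because $\tilde b=b$. Equation (17) becomes
$$
(\alpha-q)p_j+\beta\check p_j=O(s^{d_j-k}),\qquad j=1,2.
$$
By Cramer's rule, $\alpha-q$ and $\beta$ are $O(s^{-k})$. So (19) holds, and Lemma 3 provides the equivalence $T$.

*Form of the feedback.* For this $M$, (18) gives real constants $\eta_0,\eta_1$ and $\eta_2\ne0$ with
$$
H=\begin{pmatrix}1&\eta_0(1+\zeta^2)+\eta_1\zeta\\0&\eta_2\end{pmatrix}+O(1/s).
$$
By (11), the functional $J=w_i(y)$ satisfies
$$
sJ\varphi E^{-1}=e^{-\tau_is}\sinh(sy)\,e_i^{\mathsf T}+O(1/s),
$$
where $e_i$ is the $i$th unit vector. For the functional $\tilde w_i(\tau_i)$ composed with $T$, the corresponding row is multiplied on the right by $H$. Extend $w_2$ as an odd function, and use
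$$
2\cosh(2\ell s)\sinh(\tau_1s)=\sinh(\tau_2s)+\sinh((\tau_1-2\ell)s).
$$
We find that the two functionals
$$
\begin{aligned}
&\tilde w_1(\tau_1)-w_1(\tau_1)-\eta_0w_2(\tau_2)-\eta_0w_2(\tau_1-2\ell)-\eta_1w_2(\tau_1),\\
&\tilde w_2(\tau_2)-\eta_2w_2(\tau_2)
\end{aligned}
$$
have rows that are $O(1/s)$. By Lemma 1 they agree with bounded functionals on the eigenfunctions, and by Lemma 3 they do so on all of $\mathcal D$. Undoing the two Volterra transformations gives (6), with $R_0$ upper triangular and invertible. ∎

### C. Proof of Theorem 2

The shift by $c$ has $\tilde\varphi(z)=\varphi(z+c)$. Since $\operatorname{Re}\sqrt{z+c}-\operatorname{Re}\sqrt z$ is bounded, $v\mapsto v(\cdot+c)$ maps $\mathcal V$ onto $\tilde{\mathcal V}$. By (14), the shift has finite type. The associated series change according to
$$
\tilde p(s)=e^{\ell(\sqrt{s^2+c}-s)}\,p\big(\sqrt{s^2+c}\big).
$$
Degrees are preserved, so $k$ and $d$ are unchanged. If $\phi_{21}(0)\ne0$, then $k=1$ and Theorem 1 gives the equivalence.

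If $\phi_{21}(0)=0$, then $k\ge3$. Write $p_1=s^{d_1}(1+a_1/s+\cdots)$. The number $a_1$ is the coefficient of $1/s$ in $a$, so it is an invariant. The formula for $\tilde p$ gives
$$
\tilde a_1=a_1+\tfrac12\ell c .
$$
Different values of $c$ therefore give inequivalent plants. ∎

### D. Two examples

Let $k=1$. Then $d=1$ exactly when $d_1=0$, that is, when (13) has no nonzero even solution in $L^2$. By (15), such a solution would satisfy
$$
2g(0)f(y)+\int_{-\ell}^{\ell}g'(|y-\eta|)f(\eta)\,d\eta=0 .
$$
In particular, $d=1$ whenever $\int_0^{2\ell}|g'|<|g(0)|$. For the plant
$$
u_{1,t}=\tau_1^{-2}u_{1,xx},\qquad u_{2,t}=\tau_2^{-2}u_{2,xx}+u_{1,x},\tag{21}
$$
equations (8)–(9) show that $g$ is a nonzero constant on $[0,2\ell]$. So (21) is a normal form for all plants with $k=d=1$, whatever their reaction and advection matrices.

Now replace $u_{1,x}$ in (21) by $xu_1$. Then $g$ is a multiple of $y^2$ on $[0,2\ell]$, and $f_\pi$ solves (13) for $\pi=s-1/\ell$ and for $\pi=s^2$. Hence
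$$
k=3,\qquad d=1,\qquad a=-\frac1{\ell s},\qquad b=s+\frac1{\ell^2s}.
$$

## V. Rigidity for constant coefficients (proof of Theorem 3)

The scalar Volterra transformation $T_\gamma$ of [4] is invertible on $L^2$ and on $\mathcal D$, and satisfies $(T_\gamma u)''=T_\gamma(u''+\gamma u)$. It commutes with constant matrices. So $ST_\gamma$ is an equivalence whenever (7) holds, as in [2].

For the converse, put
$$
\mathcal M(z)=\sigma^{-1}(zI-\Lambda)\sigma^{-1}.
$$
The equation $\mathcal Au=zu$ reads $(\sigma u)''=\mathcal M\,\sigma u$. As $z\to\infty$, the matrix $\mathcal M/z$ tends to $\Sigma^{-1}$, whose eigenvalues $\tau_j^2$ are simple. Hence
$$
\mathcal M=W\operatorname{diag}(\mu_j)W^{-1},
$$
where $W$ is holomorphic at $z=\infty$, $W(\infty)=I$, and $\sqrt{\mu_j(s^2)}=\tau_js+O(1/s)$. The formula
$$
\sigma\varphi(z)=W\operatorname{diag}\Big(\frac{\sinh(x\sqrt{\mu_j})}{\sqrt{\mu_j}}\Big)W^{-1}
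$$
shows that $E=DW(s^2)^{-1}$ is a symbol.

Suppose the two plants are equivalent. Lemma 2 gives $\tilde\Sigma=\Sigma$ and
$$
H=DYD^{-1},\qquad Y=\tilde W^{-1}MW,
$$
where $Y$ is a holomorphic function of $z$ for large $|z|$.

We first show that $Y$ is upper triangular. The matrices $H^{\pm1}$ are bounded, and the entries of $H$ below the diagonal tend to zero. So the leading principal minors of $H$ are bounded away from zero on $\Pi$. Thus $H=H_LH_U$, with $H_U$ upper triangular and $H_L$ bounded, lower triangular, with unit diagonal.

The corresponding factor of $Y$ is $Y_L=D^{-1}H_LD$. Its entries are rational in those of $Y$, so it is a single-valued holomorphic function of $z$ for large $|z|$. For $i>j$,
$$
|(Y_L)_{ij}|\le Ce^{-(\tau_i-\tau_j)\operatorname{Re}\sqrt z}.
$$
Each such entry has a removable singularity at infinity and decays faster than any power on the positive axis. It therefore vanishes, and $Y$ is upper triangular.

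Next, consider the entire matrix $\mathcal M'=M^{-1}\tilde{\mathcal M}M$. For large $|z|$,
$$
W^{-1}\mathcal M'W=Y^{-1}\operatorname{diag}(\tilde\mu_j)\,Y\tag{22}
$$
is upper triangular with diagonal entries $\tilde\mu_j$. If $P_j$ is the spectral projection of $\mathcal M$ for $\mu_j$, this gives $(I-P_1)\mathcal M'P_1=0$.

The $\mu_j$ are the roots of $\Delta(z,\cdot)$. Since $\Delta$ is irreducible, analytic continuation in $z$ carries $P_1$ to every $P_j$, while $\mathcal M'$ is single-valued. Hence $(I-P_j)\mathcal M'P_j=0$ for all $j$, and the matrix (22) is diagonal. The $\tilde\mu_j$ are distinct, so $Y$ is diagonal as well.

Now $Y=H$ is bounded, so the entire matrix $M=\tilde WYW^{-1}$ is constant. Letting $z\to\infty$ shows that it is a real diagonal matrix $S$. Consequently,
$$
Z=\mathcal M'-\mathcal M=\sigma^{-1}(\Lambda-S^{-1}\tilde\Lambda S)\sigma^{-1}
$$
is constant, and it commutes with $\mathcal M(z)$ because (22) is diagonal. A proper eigenspace of $Z$ would be invariant under every $\mathcal M(z)$ and would produce a factor of $\Delta$. So $Z=\gamma I$, which is (7).

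Finally, if $\tilde\Lambda=\Lambda-cI$, the diagonal entries of (7) give $c=\gamma\epsilon_i$ for every $i$. The diffusivities are distinct, so $c=0$. ∎

## VI. Conclusion

The trace term in the target system of [1] carries feedback invariants of the plant. For two equations of finite type, we have found all of them, through the convolution equation (13). For constant coefficients without advection and with an irreducible dispersion polynomial, the design of [2] is exhaustive up to a rescaling. Both classes contain fully actuated plants that no bounded static transformation can map into their damped copies while keeping the inputs. These results do not restrict designs that discard inputs, add controller dynamics, or only assign a closed-loop generator.

We have not classified spatially-varying plants of infinite type or with three or more equations. Nor have we determined which values of $(d,a,b)$ occur for each $k$. These questions, and other boundary conditions at the uncontrolled end, are left for future work.
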